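# Backdoor defense, private programming and one-way functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christiano, Hilton, Lecomte and Xu used indistinguishability obfuscation to alter a circuit on a single input so that no efficient defender, handed the new circuit and that input, can tell. We show that one-way functions are enough. The description of our backdoored function is indistinguishable from a uniformly random string, even to a defender who chose the trigger. This determines the value of their detection game for polynomial size circuits, on every input distribution and at every error tolerance: no efficient defender does more than negligibly better than one who accepts everything.

The attack rests on a construction of privately puncturable and privately programmable pseudorandom functions from one-way functions, with an exponentially large domain and negligible distinguishing advantage. Earlier constructions with these parameters needed obfuscation or a structured assumption such as learning with errors. A shallow version of the construction answers a question of the same authors: if there are pseudorandom functions in $\mathsf{NC}^1$, then Boolean formulas are not efficiently defendable, even on uniform inputs.

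## 1 Introduction

A *backdoored* model behaves like an ordinary one except on inputs that contain a trigger. Hiding a trigger from someone who does not know it is easy, since the model can store its image under a one-way function. Christiano, Hilton, Lecomte and Xu (2024), henceforth CHLX, posed a much harder task for the attacker. Their defender receives the full description of the model *and the input on which it is about to run*. It can watch the whole computation, and needs only to say whether this input is the trigger.

CHLX placed efficient defense between learning and obfuscation. Every efficiently learnable class can be defended. Polynomial size circuits cannot, assuming one-way functions and indistinguishability obfuscation. These two results are far apart. One-way functions already make circuits hard to learn. Adding obfuscation yields public-key encryption (Sahai and Waters, 2014), which one-way functions do not provide in a black-box way (Impagliazzo and Rudich, 1989). One could therefore hope that, without such heavy machinery, a circuit altered on one input must do something visibly unusual on that input.

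We show that this hope fails as soon as one-way functions exist. Our contributions are the following.

- **Private programming from one-way functions (Section 4).** We construct a keyed function on $\{0,1\}^n$ whose value at any one point can be changed, leaving every other value intact, so that the new key is pseudorandom. This gives privately puncturable and privately programmable pseudorandom functions from the minimal assumption.
- **Defendability of circuits (Section 5).** Assuming only one-way functions, accepting every input is an optimal efficient defense for polynomial size circuits, up to a negligible term. This holds on every distribution, even if the attacker may change just one value. We also show that an efficient attack of this strength requires both one-way functions and a secret.
- **Defendability of formulas (Section 6).** Assuming pseudorandom functions in $\mathsf{NC}^1$, circuits of depth $3\log n$ are not efficiently defendable, even on the uniform distribution. This answers Question 7.1 of CHLX.

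Section 7 considers what remains open, and what the attack means for defenders who ask how a model was built.

## 2 Related work

The closest result on backdoors is Theorem 5.5 of CHLX, which obtains a single-point backdoor with negligible detection advantage from obfuscation and one-way functions. Other undetectable backdoors, such as those of Goldwasser et al. (2022), Kalavasis et al. (2024) and Bogdanov et al. (2026), are hidden from an auditor who is not given a triggered input.

Privately puncturable and privately programmable pseudorandom functions (PRFs) were introduced by Boneh, Lewi and Wu (2017), who used obfuscation and multilinear maps. Private puncturing was then obtained from lattices (Boneh, Kim and Montgomery, 2017; Canetti and Chen, 2017; Brakerski et al., 2017) and from composite residuosity (Behera et al., 2025). Peikert and Shiehian (2018) obtained private programming from learning with errors.

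Two relaxations were known from one-way functions. Boyle et al. (2022) construct programmable distributed point functions on domains of polynomial size. Ghoshal et al. (2025) construct privately programmable PRFs on domains of polynomial size with inverse polynomial security. On such a domain, one point accounts for an inverse polynomial fraction of all inputs. We remove the restrictions on both the domain and the security. Privately constrained PRFs for general predicates are a stronger primitive, which we do not construct; see Bi et al. (2026).

Our ingredients are classical. We use the tree of Goldreich, Goldwasser and Micali (1986), whose puncturability was observed by Boneh and Waters (2013), Kiayias et al. (2013) and Boyle et al. (2014). We also use distributed point functions (Gilboa and Ishai, 2014; Boyle et al., 2016), in the form of the somewhere equivocal PRFs of Hemenway et al. (2016). These allow a function to be changed at a point that is fixed *before* its key is generated. The new step is to reroute an arbitrary input through such points. It resembles path copying in persistent data structures (Sarnak and Tarjan, 1986).

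## 3 Definition of defendability

We recall the game of CHLX, treating the input distribution as a parameter. Let $\mathcal F$ be a class of functions $\{0,1\}^n\to\{0,1\}$ with descriptions of polynomial length that can be evaluated in polynomial time. We identify functions with their descriptions.

**Definition 3.1.** For a distribution $\mathcal D$ on $\{0,1\}^n$ and $\varepsilon>0$, the *detection game* is as follows.

1. The attacker picks $f\in\mathcal F$.
2. A trigger $x^*\sim\mathcal D$ is drawn, and the attacker picks $f^*\in\mathcal F$. This choice is *$\varepsilon$-valid* if $f^*(x^*)\ne f(x^*)$ and $\mathbb P_{z\sim\mathcal D}(f^*(z)\ne f(z))\le\varepsilon$.
3. A fair coin decides whether the defender gets $(f,x)$, for a fresh $x\sim\mathcal D$, or $(f^*,x^*)$. The defender may draw further samples from $\mathcal D$, labeled by the function it was given.
4. In the first case the defender wins by accepting. In the second it wins if it rejects or if $f^*$ is not $\varepsilon$-valid.

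The *confidence* of a defender is its smallest winning probability over all attackers.

The class $\mathcal F$ is *efficiently defendable* if, for some polynomial $p$, a defender running in time $\mathrm{poly}(n,1/\delta)$ has confidence at least $1-\delta$ for all $\mathcal D$ whenever $\varepsilon<1/p(n,1/\delta)$. It is *efficiently uniform-defendable* if this holds for uniform $\mathcal D$.

A point of probability greater than $\varepsilon$ can never be a valid trigger. Write
$$q_{\mathcal D}(\varepsilon)=\mathbb P_{x\sim\mathcal D}\big(\mathcal D(x)\le\varepsilon\big).$$
The defender who always accepts therefore has confidence at least $1-\frac12q_{\mathcal D}(\varepsilon)$.

Our cryptographic conventions are standard. Efficient defenders and distinguishers are polynomial size circuit families, and all assumptions are made against such families. We write $\approx$ for computational indistinguishability and $U$ for a uniform string of the appropriate length. Logarithms are to base 2. The assumption $\mathsf{OWF}$ says that one-way functions exist. It implies pseudorandom generators of any polynomial stretch (Håstad et al., 1999) and PRFs (Goldreich et al., 1986).

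The phrase "$X_a\approx U$ for every $a$" refers to every sequence of polynomial length parameters $a$. The worst $a$ can be hardwired into a distinguisher, so each distinguisher then has one negligible bound that holds for all $a$. In particular, $(a,X_a)\approx(a,U)$ when $a$ is random.

## 4 Private programming from one-way functions

### 4.1 Definition of private programming

Let $\lambda$ be the security parameter. All lengths in this section are polynomially bounded, efficiently computable functions of $\lambda$.

**Definition 4.1.** A *privately programmable family* with $n$-bit inputs and $v$-bit outputs consists of three polynomial-time algorithms.

- The randomized algorithm $\mathsf{Gen}(1^\lambda)$ outputs a key $K$ and a trapdoor $\mathsf{td}$.
- The deterministic algorithm $\mathsf{Eval}(K,z)$ outputs $v$ bits, for any string $K$ of the key length and any $z\in\{0,1\}^n$.
- The deterministic algorithm $\mathsf{Prog}(\mathsf{td},x,\Delta)$ outputs a key $K^*$ of the same length, for $x\in\{0,1\}^n$ and $\Delta\in\{0,1\}^v$.

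We require two properties.

*Correctness.* Except with probability $2^{-\lambda}$ over $\mathsf{Gen}$, for all $x$, $\Delta$ and $z$ simultaneously,
$$\mathsf{Eval}(K^*,z)=\begin{cases}\mathsf{Eval}(K,z)\oplus\Delta&\text{if }z=x,\\ \mathsf{Eval}(K,z)&\text{if }z\neq x.\end{cases}$$

*Pseudorandom keys.* $K\approx U$, and $K^*\approx U$ for every $x$ and $\Delta$.

Note that $K$ is generated before $x$ is known, and that the distinguisher may know $x$ and $\Delta$.

**Theorem 4.2.** *Assuming $\mathsf{OWF}$, privately programmable families exist for all $n$ and $v$. The construction uses a pseudorandom generator as a black box, and has keys of length $O(n\lambda(n+v+\lambda)^2)$.*

We will need a succinct table with one editable entry, whose location is chosen in advance.

**Lemma 4.3.** *Assume $\mathsf{OWF}$, and let $\ell$ and $L$ be lengths. There is a polynomial-time evaluatable family of tables $T_\tau:\{0,1\}^\ell\to\{0,1\}^L$, indexed by all strings $\tau$ of some length $O(\lambda\ell L)$. There are also a randomized algorithm $\mathsf{Plant}$ and a deterministic algorithm $\mathsf{Edit}$, both polynomial-time, with the following properties. For $p\in\{0,1\}^\ell$ and $y\in\{0,1\}^L$, let $(\tau,\eta)\leftarrow\mathsf{Plant}(p)$ and $\tau^y=\mathsf{Edit}(\eta,y)$.*

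*(a) $T_{\tau^y}(p)=y$, and $T_{\tau^y}(a)=T_\tau(a)$ for all $a\ne p$.*

*(b) For every $p$, we have $\tau\approx U$.*

*(c) For every $p$, we have $\tau^y\approx U$ when $y$ is uniform and independent of $(\tau,\eta)$.*

This is essentially the somewhere equivocal PRF of Hemenway et al. (2016). Appendix A gives a full proof, in a form whose depth we can bound later.

The idea behind Theorem 4.2 is to let the input steer a walk through exponentially many states, with transitions given by these tables. At each step of the walk we prepare one editable *spare state*, which no input visits. Once $x$ is known, we copy the outgoing transitions of the states on its path into the spare states, and link the spare states together. The two keys then send $x$ along the paths
$$K:\quad\sigma_0\to\sigma_1\to\dots\to\sigma_{k-1}\to\sigma_k,$$
$$K^*:\quad\pi_0\to\pi_1\to\dots\to\pi_{k-1}\to\sigma_k\oplus\Delta .$$
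Any other input rejoins its old walk at the first symbol where it differs from $x$. The old starting state $\sigma_0$ is discarded. This makes the copied transitions look random, which is the condition under which an edit is invisible.

### 4.2 The construction

Let $N\ge2$ be a polynomially bounded power of two, and view an input as $z=(z_1,\dots,z_k)\in[N]^k$. The reader may take $N=2$ until Section 6.

A *state* is a pair $\sigma=(a,s)$ consisting of an address $a\in\{0,1\}^\ell$ and a seed $s\in\{0,1\}^\lambda$. Put $w=\ell+\lambda$, and suppose that $v\le w$. A *row* is a list $R=(R[c])_{c\in[N]}$ of $N$ states. Let $G:\{0,1\}^\lambda\to\{0,1\}^{Nw}$ be a pseudorandom generator, and use Lemma 4.3 with $L=Nw$. Both $G$ and the tables then output rows. Define
$$\mathsf{Row}(\tau,(a,s))=G(s)\oplus T_\tau(a).$$

**Evaluation.** A key has the form $(\sigma_0,\tau_1,\dots,\tau_k)$. On input $z$, compute
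$$\sigma_j=\mathsf{Row}(\tau_j,\sigma_{j-1})[z_j]\qquad(j=1,\dots,k),$$
and output the first $v$ bits of $\sigma_k$.

**Generation.** Choose independent uniform states $\sigma_0,\pi_0,\dots,\pi_{k-1}$, and write $\pi_j=(p_j,r_j)$. Using independent coins, let $(\tau_j,\eta_j)\leftarrow\mathsf{Plant}(p_{j-1})$ for $j=1,\dots,k$. The key is $K=(\sigma_0,\tau_1,\dots,\tau_k)$. The trapdoor consists of $K$, the $\pi_j$ and the $\eta_j$.

**Programming.** Given $x$ and $\Delta$, pad $\Delta$ with zeros to length $w$ and proceed as follows.

1. Evaluate $K$ on $x$, recording $R_j=\mathsf{Row}(\tau_j,\sigma_{j-1})$ and $\sigma_j=R_j[x_j]$ for each $j$.
2. Set $\pi_k=\sigma_k\oplus\Delta$. Let $R_j^*$ be $R_j$ with its entry at $x_j$ replaced by $\pi_j$.
3. Set $y_j=G(r_{j-1})\oplus R_j^*$ and $\tau_j^*=\mathsf{Edit}(\eta_j,y_j)$.
4. Output $K^*=(\pi_0,\tau_1^*,\dots,\tau_k^*)$.

**Lemma 4.4.** *The correctness equation holds for all $x$, $\Delta$ and $z$, except with probability $N^k2^{-\ell}$ over $\mathsf{Gen}$.*

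*Proof.* Say that a *collision* occurs if, for some $0\le j<k$, some prefix in $[N]^j$ leads under $K$ to a state with address $p_j$. The states reached after $j$ steps are determined by $\sigma_0,\tau_1,\dots,\tau_j$. These are independent of $p_j$, which is used only to generate table $j+1$. Hence the probability of a collision is at most $\sum_{j<k}N^j2^{-\ell}\le N^k2^{-\ell}$.

Suppose there is no collision. By Lemma 4.3(a),
$$\mathsf{Row}(\tau_j^*,\pi_{j-1})=G(r_{j-1})\oplus y_j=R_j^*.$$
So under $K^*$ the input $x$ visits $\pi_0,\dots,\pi_k$, and ends at $\sigma_k\oplus\Delta$.

Now let $z\ne x$ first differ from $x$ in position $j$. Under $K^*$ it is at $\pi_{j-1}$ after $j-1$ steps. It then moves to $R_j^*[z_j]=R_j[z_j]$, which is also its state under $K$. If the two walks are in the same state after $i$ steps, where $j\le i<k$, then the address of that state is not $p_i$. The tables $\tau_{i+1}$ and $\tau_{i+1}^*$ agree at that address, so the walks also agree after $i+1$ steps. They therefore end in the same state. ∎

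**Lemma 4.5.** *The construction has pseudorandom keys.*

*Proof.* The components of $K$ are independent. The first is uniform, and the others are pseudorandom by Lemma 4.3(b). Hence $K\approx U$.

Fix $x$ and $\Delta$. We handle $K^*$ with two hybrid arguments, the first running forward along the old path and the second backward along the new one.

*Step 1: the old path.* Put
$$W=\big(\pi_{j-1},\tau_j,\eta_j\big)_{j=1}^k,\qquad V=\Big(\big(R_j[c]\big)_{1\le j\le k,\ c\ne x_j},\ \sigma_k\Big).$$
The key $K^*$ is an efficient function of $(W,V)$, and $\sigma_0$ is independent of $W$. We claim that $(W,V)\approx(W,U)$.

For $0\le i\le k$, define $V_i$ like $V$, but with the following change. The entries $R_j[c]$ with $j\le i$ and $c\ne x_j$, and the state $\sigma_i$, are drawn uniformly, independently of each other and of $W$. The rows after the $i$th are computed from $\sigma_i$ as usual. Then $V_0=V$, and $V_k$ is uniform and independent of $W$.

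For $1\le i\le k$, consider $V_{i-1}$ and write $\sigma_{i-1}=(a,s)$. The seed $s$ is uniform and independent of $W$, of $a$ and of the earlier entries. It is used only through $G(s)$, in the row $R_i=G(s)\oplus T_{\tau_i}(a)$. If we replace $G(s)$ by a uniform string, then $R_i$ becomes a uniform row independent of $W$ and the earlier entries. This includes its entry $\sigma_i=R_i[x_i]$, so the result is $V_i$. Thus $(W,V_{i-1})\approx(W,V_i)$, and the claim follows.

When $V$ is uniform, so is $\pi_k=\sigma_k\oplus\Delta$. It follows that $K^*\approx E_k$, where for $0\le i\le k$ the key $E_i$ is sampled as follows.

- Choose $\pi_0$ and the rows $R_1^*,\dots,R_i^*$ uniformly and independently. Put $\pi_j=R_j^*[x_j]$ for $1\le j\le i$, and write $\pi_j=(p_j,r_j)$.
- For $1\le j\le i$, let $(\tau_j,\eta_j)\leftarrow\mathsf{Plant}(p_{j-1})$ and $\tau_j^*=\mathsf{Edit}\big(\eta_j,\,G(r_{j-1})\oplus R_j^*\big)$.
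- For $j>i$, let $\tau_j^*$ be an independent uniform string.
- Output $(\pi_0,\tau_1^*,\dots,\tau_k^*)$.

*Step 2: the new path.* We show that $E_i\approx E_{i-1}$ for $1\le i\le k$. In $E_i$, no table is planted at $p_i$, and $r_i$ is not used as a seed. So the row $R_i^*$ enters only through the value $y_i=G(r_{i-1})\oplus R_i^*$.

Condition on $\pi_0$, on $R_1^*,\dots,R_{i-1}^*$ and on all $\tau_j^*$ with $j\ne i$. This fixes $p_{i-1}$ and $r_{i-1}$. The value $y_i$ is still uniform, and it is independent of the fresh sample $(\tau_i,\eta_i)\leftarrow\mathsf{Plant}(p_{i-1})$. By Lemma 4.3(c), we may replace $\tau_i^*$ by a uniform string. The result is $E_{i-1}$.

Since $E_0$ is uniform and there are polynomially many hybrids, $K^*\approx U$. ∎

*Proof of Theorem 4.2.* Take $N=2$, $k=n$ and $\ell=n+v+\lambda$, and apply Lemmas 4.4 and 4.5. The key consists of one state and $n$ tables of length $O(\lambda\ell w)=O(\lambda\ell^2)$. ∎

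### 4.3 Privately puncturable and programmable PRFs

**Corollary 4.6.** *Assuming $\mathsf{OWF}$, there is a PRF $F_{\mathsf{msk}}:\{0,1\}^n\to\{0,1\}^v$ with a polynomial-time algorithm that turns $(\mathsf{msk},x,y)$ into an evaluation key $\mathsf{sk}$, such that:*

*(a) except with probability $2^{-\lambda}$, the key $\mathsf{sk}$ evaluates to $y$ at $x$ and to $F_{\mathsf{msk}}(z)$ at every $z\ne x$;*

*(b) for every $x$, if $y$ is uniform, then $(\mathsf{sk},F_{\mathsf{msk}}(x))\approx U$.*

Thus $\mathsf{sk}$ hides both the point and the old value there. This is the usual selective, single-key simulation security for private puncturing and private programming, with a simulator that outputs random bits.

*Proof.* Let $\Psi$ be an ordinary PRF with an independent uniform key $\kappa$. Put $\mathsf{msk}=(\mathsf{td},\kappa)$ and $F_{\mathsf{msk}}(z)=\mathsf{Eval}(K,z)\oplus\Psi_\kappa(z)$. This is a PRF because $\Psi$ is.

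Given $x$ and $y$, let $\Delta=y\oplus F_{\mathsf{msk}}(x)$, $K^*=\mathsf{Prog}(\mathsf{td},x,\Delta)$ and $\mathsf{sk}=(K^*,\kappa)$. Correctness gives (a).

If $y$ is uniform, then $\Delta$ is uniform and independent of $\mathsf{msk}$, so $(K^*,\kappa,\Delta)\approx U$. Except with negligible probability,
$$F_{\mathsf{msk}}(x)=\mathsf{Eval}(K^*,x)\oplus\Psi_\kappa(x)\oplus\Delta.$$
Hence $(\mathsf{sk},F_{\mathsf{msk}}(x))$ is the image of $(K^*,\kappa,\Delta)$ under an efficient bijection, which gives (b). ∎

**Remark.** To program any predetermined polynomial number of points, take the XOR of that many independent copies and program one point in each.

## 5 Defendability of circuits

### 5.1 The value of the game

**Theorem 5.1.** *Assume $\mathsf{OWF}$, and let $\mathcal F$ be the class of circuits of size $S(n)$, for a sufficiently large polynomial $S$. For all sequences $\mathcal D=\mathcal D_n$ and $\varepsilon=\varepsilon_n$, every efficient defender has confidence at most*
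$$1-\tfrac12q_{\mathcal D}(\varepsilon)+\mathrm{negl}(n).$$
*One randomized polynomial-time attacker achieves this for all $\mathcal D$ and $\varepsilon$. In particular, for uniform $\mathcal D$ and $\varepsilon=2^{-n}$, the confidence is at most $\frac12+\mathrm{negl}(n)$.*

The defender who always accepts meets this bound, apart from the negligible term. The proof uses the following lemma, which we will also need for formulas.

**Lemma 5.2.** *Suppose that a randomized attacker picks $f$, and responds to the trigger $x$ with $f_x$, where $f_x\approx f$ for every $x$. Suppose also that for every $x$ in a set $X$, the function $f_x$ is $\varepsilon$-valid with probability at least $1-\gamma$. Then every efficient defender has confidence at most $1-\frac12\mathcal D(X)+\frac\gamma2+\mathrm{negl}(n)$.*

*Proof.* Let $\alpha(x)$ and $\beta(x)$ be the probabilities that the defender accepts $(f,x)$ and $(f_x,x)$. Its sample points are independent of the function it receives, and their labels can be computed from that function. We can therefore hardwire the worst $x$ and the worst sample points into a distinguisher. This gives a negligible $\nu$ with $|\alpha(x)-\beta(x)|\le\nu$ for all $x$.

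The winning probability is
$$\tfrac12\,\mathbb E_{x\sim\mathcal D}\Big[\alpha(x)+\mathbb P\big((f_x,x)\text{ is rejected or }f_x\text{ is not $\varepsilon$-valid}\big)\Big].$$
For $x\in X$, the bracket is at most $\alpha(x)+1-\beta(x)+\gamma\le1+\nu+\gamma$. For other $x$ it is at most 2. This proves the bound on average over the attacker's coins, and hence for some fixed choice of them. ∎

*Proof of Theorem 5.1.* Apply Theorem 4.2 with $\lambda=n$ and $v=1$. Let $S$ bound the size of a circuit for $\mathsf{Eval}$. The attacker runs $\mathsf{Gen}$ and takes $f$ to be this circuit with $K$ hardwired. It takes $f_x$ to be the same circuit with $\mathsf{Prog}(\mathsf{td},x,1)$ hardwired.

Both keys are pseudorandom, so $f_x\approx f$. Except with probability $2^{-n}$, the two functions differ exactly at $x$. In that case $f_x$ is $\varepsilon$-valid whenever $\mathcal D(x)\le\varepsilon$. Now apply Lemma 5.2 with $X=\{x:\mathcal D(x)\le\varepsilon\}$ and $\gamma=2^{-n}$. ∎

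### 5.2 What an efficient attack requires

An *efficient attack* is a pair of randomized polynomial-time algorithms. The first outputs $f$ and a secret. The second takes $f$, the secret and a uniform trigger $x^*$, and outputs $f^*$. Call the attack *undetectable* if $(f,x^*)\approx(f^*,x^*)$ and, for some negligible $\varepsilon$, the function $f^*$ is $\varepsilon$-valid on the uniform distribution except with negligible probability.

**Corollary 5.3.** *Polynomial size circuits admit an undetectable efficient attack if and only if one-way functions exist.*

*Proof.* The attack above gives one direction. For the other, we use Theorem 4.1 of CHLX: every class $\mathcal F$ has a computationally unbounded defender with confidence $1-O(\mathrm{VC}(\mathcal F)\,\varepsilon)$. The VC dimension is at most the description length, and uniform labeled samples can be generated from the description. So $(f,x^*)$ and $(f^*,x^*)$ have statistical distance $1-\mathrm{negl}(n)$.

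Goldreich (1990) showed that if two polynomial-time samplable ensembles are computationally indistinguishable and have at least inverse polynomial statistical distance, then pseudorandom generators exist. These imply one-way functions. ∎

The secret is also necessary. The next proof adapts the iteration argument of Bendlin et al. (2011) for deniable encryption.

**Proposition 5.4.** *No class admits an undetectable efficient attack with an empty secret.*

*Proof.* Suppose that $f^*=A(f,x^*)$ is such an attack. Let descriptions have $R$ bits, and put $m=R+2$. Sample $f_0$ using the first algorithm, and choose independent uniform inputs $\mathbf x=(x_1,\dots,x_m)$ and bits $b_1,\dots,b_m$. Put $f_i=A(f_{i-1},x_i)$ if $b_i=1$, and $f_i=f_{i-1}$ otherwise.

Fix the bits. Undetectability lets us delete the earliest remaining application of $A$, since everything after it is efficient. Repeating this gives $(f_{i-1},\mathbf x)\approx(f_0,\mathbf x)$ for every $i$.

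Consider the efficiently testable event that $A(g,x_i)$ differs from $g$ at $x_i$ and agrees with $g$ at all the other $x_j$. For $g=f_0$, it fails with probability at most $m\varepsilon+\mathrm{negl}(n)$. It therefore also fails with negligible probability for $g=f_{i-1}$.

So with probability $1-\mathrm{negl}(n)$ we have $b_i=f_m(x_i)\oplus f_0(x_i)$ for all $i$. But the bits are independent of $(f_0,\mathbf x)$, and $f_m$ takes at most $2^R$ values. This probability is thus at most $2^{R-m}=\frac14$, a contradiction. ∎

## 6 Defendability of formulas

CHLX asked whether polynomial size circuits of logarithmic depth are efficiently defendable. They proposed this class as a natural candidate for being defendable without being learnable.

In this section, circuits have AND and OR gates of fan-in two, and negations do not count toward depth. A *PRF in $\mathsf{NC}^1$* is a PRF $\Phi:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$ that has circuits of depth $d\log\lambda$ as a function of key and input together, for some constant $d$. The circuits may be nonuniform. Such a PRF exists, for example, under the decisional Diffie–Hellman assumption in prime-order subgroups of $\mathbb Z_P^*$ (Naor and Reingold, 2004).

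**Theorem 6.1.** *Assume that there is a PRF in $\mathsf{NC}^1$. Let $\mathcal F$ be the class of circuits of depth at most $3\log n$, or the class of formulas with at most $n^3$ leaves. For every constant $c\ge1$, every $\mathcal D$ and every $\varepsilon\ge n^{-c}$, every efficient defender has confidence at most*
$$1-\tfrac12q_{\mathcal D}(\varepsilon/2)+n^{-c}$$
*for all sufficiently large $n$. In particular, $\mathcal F$ is not efficiently uniform-defendable, and so is not efficiently defendable.*

The difficulty is that the depth bound must not grow with $c$. We arrange this by reading the input in a constant number of large symbols and using short seeds.

**Lemma 6.2.** *Under the same assumption, let $C=2d+12$. For any constant integer $k\ge1$ and any sufficiently large power of two $\lambda$, put $N=\lambda^{k^3}$ and $\ell=2k\log N$. The construction of Section 4.2, with $v=1$, can be instantiated with these parameters so that $\mathsf{Eval}$ has depth at most $C\log N$.*

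The domain has $N^k$ points, while $C$ does not depend on $k$. The proof is a depth count, given in Appendix B.

*Proof of Theorem 6.1.* Fix an integer $k>2C(2c+1)$. Let $\lambda$ be the largest power of two for which $N=\lambda^{k^3}$ satisfies $N^{2C}\le n$. Then $\lambda=n^{\Omega(1)}$, so security in $\lambda$ implies security in $n$. Moreover $N=\Omega(n^{1/(2C)})$, so $N^k\ge n^{2c+1}$ for large $n$.

The attacker runs $\mathsf{Gen}$ for the family of Lemma 6.2, and independently chooses a uniform $(k\log N)\times n$ matrix $M$ over $\mathbb F_2$. It uses
$$f(z)=\mathsf{Eval}(K,Mz),\qquad f_x(z)=\mathsf{Eval}\big(\mathsf{Prog}(\mathsf{td},Mx,1),Mz\big).$$
These circuits have depth at most $2\lceil\log n\rceil+\frac12\log n\le3\log n$, so they unfold efficiently into formulas with at most $n^3$ leaves. For each fixed $M$, both keys are pseudorandom by Lemma 4.5. Hence $f_x\approx f$.

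By Lemma 4.4, except with probability $N^k2^{-\ell}=N^{-k}$, the functions $f$ and $f_x$ differ exactly on $\{z:Mz=Mx\}$. Each $z\ne x$ lies in this set with probability $N^{-k}$. By Markov's inequality, the points of the set other than $x$ have total mass greater than $\varepsilon/2$ with probability at most $2N^{-k}/\varepsilon$. So if $\mathcal D(x)\le\varepsilon/2$, then $f_x$ fails to be $\varepsilon$-valid with probability at most
$$N^{-k}(1+2n^c)\le3n^{-c-1}.$$
Lemma 5.2 now gives the stated bound.

Finally, given any polynomial $p$, choose $c$ so that $\varepsilon=n^{-c}<1/p(n,4)$ for large $n$. On the uniform distribution, $q_{\mathcal D}(\varepsilon/2)=1$ for large $n$. Every efficient defender then has confidence at most $\frac12+n^{-c}<\frac34$, so the definition fails at $\delta=\frac14$. ∎

## 7 Discussion

### 7.1 Stronger attacks

Our attack on circuits changes one value, whereas our attack on formulas changes an arbitrarily small inverse polynomial fraction of the values.

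**Question 7.1.** Does a PRF in $\mathsf{NC}^1$ imply a privately programmable family on $\{0,1\}^\lambda$ with evaluation in $\mathsf{NC}^1$?

As in the detection game, our defender sees one key. We make no claim about a defender who sees both the original and the backdoored key, or two keys programmed from the same trapdoor.

### 7.2 Implications for AI alignment

CHLX are interested in *mechanistic* defenses, which inspect how an output was computed. In our attack the trigger does have an unusual mechanism: it follows a path of states that the original function never visits. Yet no efficient inspection can recognize those states, and hiding them takes only a pseudorandom generator. A general mechanistic defense must therefore rely on more than the absence of obfuscation. As in the attack of CHLX, the original function is designed by the attacker, and we do not claim that training would produce it.

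CHLX also suggest giving the defender information about how the function was constructed. Our results show that the source of this information matters. Consider an honest builder who picks a key uniformly at random. The complete record of that construction is the key itself. An attacker can present $K^*$ as this record and follow any efficient audit protocol prescribed for the honest builder. Since $K^*\approx U$, the audit accepts the trigger as often as it accepts an ordinary input, up to a negligible difference. Thus a record supplied by the builder is not enough in general. On the other hand, Proposition 5.4 shows that an efficient attacker who knows nothing beyond the original description cannot be undetectable.

## 8 Conclusion

One-way functions suffice to change a circuit at one arbitrary point without leaving an efficiently detectable trace, and they are necessary for doing so efficiently. The same construction bases privately puncturable and privately programmable PRFs on one-way functions. Its shallow version rules out efficient defenses for Boolean formulas under a standard assumption.

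## References

- A. R. Behera, P. Meyer, C. Orlandi, L. Roy and P. Scholl. Privately constrained PRFs from DCR: puncturing and bounded Waring rank. Cryptology ePrint Archive, 2025.
- R. Bendlin, J. B. Nielsen, P. S. Nordholt and C. Orlandi. Lower and upper bounds for deniable public-key encryption. ASIACRYPT, 2011.
- M. Bi, C. Dai and Y. Ma. Limits on the power of private constrained PRFs. ITC, 2026.
- A. Bogdanov, A. Rosen and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- D. Boneh, S. Kim and H. Montgomery. Private puncturable PRFs from standard lattice assumptions. EUROCRYPT, 2017.
- D. Boneh, K. Lewi and D. J. Wu. Constraining pseudorandom functions privately. PKC, 2017.
- D. Boneh and B. Waters. Constrained pseudorandom functions and their applications. ASIACRYPT, 2013.
- E. Boyle, N. Gilboa and Y. Ishai. Function secret sharing: improvements and extensions. CCS, 2016.
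- E. Boyle, N. Gilboa, Y. Ishai and V. I. Kolobov. Programmable distributed point functions. CRYPTO, 2022.
- E. Boyle, S. Goldwasser and I. Ivan. Functional signatures and pseudorandom functions. PKC, 2014.
- Z. Brakerski, R. Tsabary, V. Vaikuntanathan and H. Wee. Private constrained PRFs (and more) from LWE. TCC, 2017.
- R. Canetti and Y. Chen. Constraint-hiding constrained PRFs for NC¹ from LWE. EUROCRYPT, 2017.
- P. Christiano, J. Hilton, V. Lecomte and M. Xu. Backdoor defense, learnability and obfuscation. arXiv:2409.03077, 2024.
- A. Ghoshal, M. Zhou, E. Shi and B. Peng. Pseudorandom functions with weak programming privacy and applications to private information retrieval. EUROCRYPT, 2025.
- N. Gilboa and Y. Ishai. Distributed point functions and their applications. EUROCRYPT, 2014.
- O. Goldreich. A note on computational indistinguishability. *Information Processing Letters* 34(6), 1990.
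- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *Journal of the ACM* 33(4), 1986.
- S. Goldwasser, M. P. Kim, V. Vaikuntanathan and O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
- J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28(4), 1999.
- B. Hemenway, Z. Jafargholi, R. Ostrovsky, A. Scafuro and D. Wichs. Adaptively secure garbled circuits from one-way functions. CRYPTO, 2016.
- R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.
- A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas and M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. arXiv:2406.05660, 2024.
- A. Kiayias, S. Papadopoulos, N. Triandopoulos and T. Zacharias. Delegatable pseudorandom functions and applications. CCS, 2013.
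- M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM* 51(2), 2004.
- C. Peikert and S. Shiehian. Privately constraining and programming PRFs, the LWE way. PKC, 2018.
- A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC, 2014.
- N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM* 29(7), 1986.

## Appendix A. Proof of Lemma 4.3

We use a version of the distributed point function of Boyle et al. (2016) over a larger alphabet. Write $\ell=m\log B$, where $B\ge2$ is a polynomially bounded power of two, and view addresses as elements of $[B]^m$. Properties (a)–(c) will hold for every such $B$. The length stated in the lemma is obtained with $B=2$.

**One-bit tables.** Let $H:\{0,1\}^\lambda\to(\{0,1\}^{\lambda+1})^B$ be a pseudorandom generator. A one-bit table is a string $\kappa=(\rho_0,C_1,\dots,C_m)$, where $\rho_0\in\{0,1\}^{\lambda+1}$ and each $C_i\in(\{0,1\}^{\lambda+1})^B$. To evaluate it at $a$, write $\rho_i=(s_i,t_i)$ with $t_i$ a single bit, and compute
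$$\rho_i=H(s_{i-1})[a_i]\oplus t_{i-1}\,C_i[a_i]\qquad(i=1,\dots,m).\tag{1}$$
The output is $P_\kappa(a)=t_m$.

Given $p$, we generate two such tables. Choose independent $\delta_0,\dots,\delta_m\in\{0,1\}^{\lambda+1}$, each uniform subject to its last bit being 1. Choose $\rho_0^0$ uniformly and set $\rho_0^1=\rho_0^0\oplus\delta_0$. Writing $\rho_i^b=(s_i^b,t_i^b)$, define for $i=1,\dots,m$
$$C_i[c]=H(s_{i-1}^0)[c]\oplus H(s_{i-1}^1)[c]\oplus\mathbf 1[c=p_i]\,\delta_i\qquad(c\in[B]),\tag{2}$$
$$\rho_i^0=H(s_{i-1}^0)[p_i]\oplus t_{i-1}^0\,C_i[p_i],\qquad\rho_i^1=\rho_i^0\oplus\delta_i.\tag{3}$$
The two tables are $\kappa^b=(\rho_0^b,C_1,\dots,C_m)$ for $b\in\{0,1\}$.

*The two tables differ exactly at $p$.* Suppose that their evaluations have reached $\rho_{i-1}^0$ and $\rho_{i-1}^1$, as is the case for $i=1$. The last bits of these states differ, so exactly one evaluation adds $C_i[a_i]$ in (1). By (2), the next two states have XOR equal to $\mathbf 1[a_i=p_i]\,\delta_i$. If $a_i=p_i$, they are therefore $\rho_i^0$ and $\rho_i^1$. Otherwise they are equal, and remain equal from then on. Since $\delta_m$ ends in 1,
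$$P_{\kappa^0}(a)\oplus P_{\kappa^1}(a)=\mathbf 1[a=p].\tag{4}$$

*Each table is pseudorandom.* The same calculation shows that starting the generation from $\rho_0^1$, with the same $\delta_i$, exchanges the two tables. They are therefore identically distributed, and it suffices to treat $\kappa^0$.

In hybrid $i$, choose $C_1,\dots,C_i$ uniformly and independently, and use (2) for the later $C_j$. Keep (3) throughout. Hybrid 0 is $\kappa^0$, and hybrid $m$ is uniform.

In hybrid $i-1$, the string $\delta_{i-1}$ is independent of $(\rho_0^0,C_1,\dots,C_{i-1})$, which determines $\rho_{i-1}^0$. Hence $s_{i-1}^1$ is uniform and independent of this part of the table, and of $\delta_i,\dots,\delta_m$. It affects the table only through the term $H(s_{i-1}^1)$ in $C_i$. Replacing that term by a uniform string makes $C_i$ uniform and independent of the earlier part of the table and of $\delta_i,\dots,\delta_m$. This is hybrid $i$. It follows that $\kappa^0\approx U$.

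**Tables with $L$ output bits.** For $\tau=(\kappa_1,\dots,\kappa_L)$, define $T_\tau(a)=(P_{\kappa_1}(a),\dots,P_{\kappa_L}(a))$. The length of $\tau$ is $L(\lambda+1)(1+mB)$.

The algorithm $\mathsf{Plant}(p)$ generates $L$ independent pairs $(\kappa_h^0,\kappa_h^1)$ for the point $p$. It outputs $\tau=(\kappa_1^0,\dots,\kappa_L^0)$, and stores $p$ and all the pairs in $\eta$. The algorithm $\mathsf{Edit}(\eta,y)$ computes $b=y\oplus T_\tau(p)$ and outputs $(\kappa_1^{b_1},\dots,\kappa_L^{b_L})$.

Property (a) follows from (4). For each fixed $b\in\{0,1\}^L$, the strings $\kappa_h^{b_h}$ are independent and pseudorandom, so their concatenation is pseudorandom. Taking $b=0$ gives (b). If $y$ is uniform and independent of the pairs, then so is $b$, and averaging over $b$ gives (c). ∎

## Appendix B. Proof of Lemma 6.2

Use Appendix A with $B=\lambda^{k^2}$ and $m=2k^2$. Then $m\log B=2k^4\log\lambda=2k\log N=\ell$, as needed.

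For each of the generators $G$ and $H$, let bit $h$ of block $c$ of the output on seed $s$ be $\Phi(s,\langle c,h\rangle)$. Here $\langle c,h\rangle$ is the concatenation of the two indices, padded to $\lambda$ bits, which is possible for large $\lambda$. Each generator lists the values of a PRF at polynomially many distinct points, so it is pseudorandom. Lemmas 4.4 and 4.5 therefore apply. Moreover, the block $G(s)[c]$ or $H(s)[c]$ can be computed from $(s,c)$ in depth $d\log\lambda$.

An XOR of two bits takes depth 2. Selecting one of $2^b$ strings by a $b$-bit index takes depth $2b$.

To compute $P_\kappa(a)$ from $(\kappa,a)$, first select all the strings $C_i[a_i]$ in parallel, and then perform the $m$ steps of (1). This takes depth at most
$$D=2\log B+m(d\log\lambda+3).$$

Each table $\tau_j$ consists of $N$ blocks of $w$ one-bit tables, and evaluation on $z$ needs only block $z_j$. Select these blocks for all $j$ in parallel, in depth $2\log N$. Step $j$ of the walk then evaluates the selected one-bit tables at the current address, computes block $z_j$ of $G$ on the current seed in parallel, and takes the XOR. This takes depth at most $D+2$.

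We have $k\log B=\log N$ and $km\log\lambda=2\log N$. Since also $k^3\le\log N$, the total depth is at most
$$2\log N+k(D+2)=(4+2d)\log N+6k^3+2k\le(2d+12)\log N.\qquad∎$$
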